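# Is the Strongest Enemy Enough? Adversarial Training in RL Needs Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to protect a reinforcement learning (RL) agent from observation attacks is to compute its strongest adversary, retrain the agent, and repeat. We show that this process can need exponentially many rounds, even when every RL problem inside it is solved exactly. We construct an environment with two actions and horizon $H$ in which a simple memoryless agent has worst-case return at least $0.9$, yet every tabular training method stays at or below $0.1$ for $2^{\Omega(H/\log^3H)}$ rounds. The bound is unconditional and covers best-response, population-based, gradient-based and entropy-regularized methods at once. Its exponent is optimal up to logarithmic factors. We also prove that approximating the best worst-case return of a succinctly described environment is EXP-complete, although the strongest attack is computable in polynomial space. Hence, unless PSPACE = EXP, no scheme with polynomially many polynomial-space rounds succeeds, tabular or not. Both results persist when the robust agent tolerates a much larger budget than the trained agent has to.

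## 1 Introduction

Small perturbations of its observations can ruin a well-trained RL agent. Zhang et al. (2020, 2021) showed that finding the strongest such attack is itself an RL problem, and proposed ATLA, which trains the agent and the attacker in alternation. Sun et al. (2022) observed that a state attack, like an action attack, matters only through the change it causes in the policy. Their attack PA-AD therefore searches the small action space, and their defense PA-ATLA places this attack in the training loop.

These works make one round of training cheaper. They leave open how many rounds are needed, and that number decides whether an efficient attack gives an efficient defense.

**If the strongest adversary and the best reply to it are both available for free, how many rounds does it take to obtain a robust agent?**

There are reasons to expect a small answer. One backward induction defends optimally against action attacks. In a matrix game, entropy regularization makes the number of rounds logarithmic in the number of strategies (Freund & Schapire, 1999). So one might hope that a suitable regularizer or population method needs only $\mathrm{poly}(H)$ rounds when there are few actions. We show that none does.

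**Summary of Contributions**

**(1)** We define a model of tabular training in which any exact or regularized best response costs $O(H)$ operations. The model has no exploration problem and no sampling error.

**(2)** We prove that robust training in this model needs $2^{\Omega(H/\log^3 H)}$ operations (Theorem 4), while $2^{O(H)}$ suffice (Proposition 3).

**(3)** We prove that defense against state attacks is EXP-complete (Theorem 5). This extends the impossibility to function approximation and arbitrary update rules, unless PSPACE = EXP (Corollary 6).

Thus the equivalence between state attacks and action attacks holds for a fixed victim but fails by an exponential margin for training.

## 2 Preliminaries and Notations

**The Victim RL Agent.** An environment has a finite state space $\mathcal S\subset\mathbb R^d$, a finite action space $\mathcal A$, an initial distribution, a transition kernel and a horizon $H$. An *episode* is
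$$\omega=(s_1,o_1,a_1,\dots,s_H,o_H,a_H,s_{H+1}),$$
where $o_t$ is the observation shown in state $s_t$. Its return is $R(s_{H+1})\in[0,1]$. A *history* is a prefix of an episode, and a *view* is a history with the states deleted. A victim $\pi$ draws $a_t$ from a distribution that depends on its view. It is *memoryless* if it uses only $o_t$.

**Evasion Attacker.** An adversary $h$ with budget $\epsilon$ sees the history and chooses $o_t$, possibly at random, from
$$\mathcal B_\epsilon(s_t)=\{o\in\mathcal S:\|o-s_t\|_\infty\le\epsilon\}.$$
It cannot change the true state. With $J(\pi,h)$ denoting the expected return, let
$$V_\epsilon(\pi)=\min_hJ(\pi,h),\qquad V^*_\epsilon=\max_\pi V_\epsilon(\pi).$$

## 3 Understanding Adversarial Training via Sweeps

A tabular method keeps tables indexed by states, observations, views or histories. It combines tables entry by entry, and it takes sums, minima and maxima over related entries. It uses a state only as an index. The following definition allows all such operations.

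Fix the largest budget $\bar\epsilon$ that training may use. Let $\Omega$ be the set of episodes that some victim and some adversary with this budget produce with positive probability. A *table* is a function on $\Omega$. We identify a victim or an adversary with the table that lists the probabilities of its $H$ choices in $\omega$. Let $\mathrm{eq}(\omega,\omega')$ record which states and observations of $\omega$ equal which states and observations of $\omega'$.

**Definition 1 (Sweeps and Depth).** The initial label $\chi_0(\omega)$ lists the actions of $\omega$, its initial and transition probabilities, the sizes $\|o_t-s_t\|_\infty$, the pattern $\mathrm{eq}(\omega,\omega)$, and the return. A *sweep* replaces $\chi_j$ by
$$\chi_{j+1}(\omega)=\Big(\chi_j(\omega),\ \{\!\{\,(\mathrm{eq}(\omega,\omega'),\chi_j(\omega')):\omega'\in\Omega\,\}\!\}\Big),$$
where $\{\!\{\cdot\}\!\}$ denotes a multiset. A table has *depth at most $j$* if it is a function of $\chi_j$.

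The function is arbitrary. In particular, step sizes, temperatures and mixture weights may be tuned to the environment.

**Lemma 2 (A Round Costs $O(H)$ Sweeps).** *Given any collection of victims and adversaries of depth at most $j$, the following have depth at most $j+O(H)$:*

1. *their returns, values, visitation probabilities, exact policy gradients and mixtures;*
2. *a strongest adversary against any of the victims, and a best history-dependent reply to any of the adversaries;*
3. *the entropy-regularized versions of these best responses.*

*Ties may be broken uniformly, and ties between actions may also be broken in a fixed order.*

So the model contains the exact tabular forms of ATLA, PA-ATLA, fictitious play, double oracle, counterfactual regret minimization, policy gradient and mirror descent. They may start from uniform policies or from a victim that is optimal without attack. We write *tabular method* for any procedure that adds $O(H)$ to the depth in each round.

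The model is strong enough to solve every environment.

**Proposition 3 (Exponentially Many Rounds Suffice).** *Suppose $|\mathcal B_\epsilon(s)|\le B$ for all $s$, where $B\ge2$. Training against an entropy-regularized adversary yields a victim with $V_\epsilon(\pi)\ge V_\epsilon^*-\eta$ after $\lceil4|\mathcal A|^{2H}H\ln B/\eta^2\rceil$ rounds of $O(H)$ sweeps each.*

Proposition 3 is a standard no-regret argument. It and Lemma 2 are proved in Appendix A.

**Remarks.** (1) Under an action attack the victim sees the true state, so one max-min backward induction finds the optimal defense. (2) If $V^*_\epsilon=1$, one round suffices for state attacks too. A best reply to the uniformly random adversary then has return $1$ on every episode it can produce, and hence against every adversary.

## 4 The Audit Environment: Easy to Attack, Hard to Defend

Our main result shows that the exponential cost is unavoidable. The parameter $\alpha$ gives the training method an advantage: a victim robust to budget $\alpha$ exists, and the method only has to withstand budget $1$.

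**Theorem 4 (Exponentially Many Rounds Are Necessary).** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all large $H$ and all integers $1\le\alpha\le H^{0.49}$. There is an environment with two actions, horizon $H$, dimension $O(H\log H)$ and $\bar\epsilon=\alpha$ in which:*

1. *some deterministic memoryless victim has $V_\alpha(\pi)\ge1-\eta$;*
2. *every victim of depth at most $2^{cH/(\alpha^2\log^3H)}$ has $V_1(\pi)\le\eta$.*

In this environment $\ln B=O(H\log H)$. For $\alpha=1$, Theorem 4 and Proposition 3 therefore determine the number of rounds as $2^{\widetilde\Theta(H)}$.

**Beyond Tables.** Definition 1 does not cover networks that read the coordinates of a state, or independent random initialization of table entries. We treat these by complexity theory.

An environment is *succinct* if $\mathcal S$ is a product of listed finite sets of integers, $H$ is given in unary, and Boolean circuits compute the return and sample the states from uniform random digits.

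**Theorem 5 (Defense Is EXP-Complete).** *Fix $\eta\in(0,1/2)$ and an integer $\alpha\ge1$. For succinct environments with two actions, it is EXP-complete to distinguish the following cases:*

1. *some deterministic memoryless victim has $V_\alpha(\pi)\ge1-\eta$;*
2. *every victim has $V_1(\pi)\le\eta$.*

A *polynomial-round scheme* is a polynomial-space oracle machine that defines functions $F_1,\dots,F_N:\{0,1\}^p\to\{0,1\}^p$, with $N$ and $p$ polynomial in the size of the environment's description. To compute $F_i(x)$, it receives the description, $i$, $x$ and a $p$-bit random seed, and it may query $F_1,\dots,F_{i-1}$. The output $F_N$ maps a view to the probability of the first action.

One such round can train a polynomial-size network for exponential time. It can also find either player's exact best response to earlier policies, by depth-first backward induction.

**Corollary 6.** *Suppose PSPACE $\ne$ EXP, and fix $\alpha$. For every polynomial-round scheme there is a succinct two-action environment with $V^*_\alpha\ge0.9$ on which the output has $V_1(\pi)<0.2$ for every seed.*

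**The Construction.** Both theorems use an environment in which the victim defends a claim about an exponentially long computation. The adversary is the only source of evidence about intermediate results.

**Definition 7 (Chain).** Let $\mathbb F$ be a field whose size $q$ is a power of two. Let $\mathbb V$ be $\mathbb F$ or $\mathbb F^3$, and let $T=2^n$. A *chain of degree $D$* consists of maps $f_0,\dots,f_T:\mathbb F^m\to\mathbb V$ and $\Phi_1,\dots,\Phi_T$ such that
$$f_i(z)=\sum_{y\in\{0,1\}^m}\Phi_i\big(z,y,f_{i-1}(y)\big)\qquad\text{for all }z\in\mathbb F^m.$$
For each $z$, the summand must be a polynomial in $y\in\mathbb F^m$ of degree at most $D$ in each variable. We call $i$ the *level*.

Put $\nu=\log_2|\mathbb V|$. Identify $\mathbb V$ with $\{\pm1\}^\nu$ so that addition becomes coordinatewise multiplication. Set
$$k=\Big\lceil\frac2\eta\log_2\frac{2n}\eta\Big\rceil,\qquad\delta=\frac2{2\alpha+5},$$
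and let $\lambda$ be the least odd integer that is at least $2\delta^{-2}\ln(4nk\nu/\eta)$.

**Definition 8 (Audit Environment).** Given a chain and $v^0\in\mathbb V$, let $\mathcal A=\{\pm1\}$ and
$$\mathcal S=\underbrace{\{0,\alpha+1\}^{d_1}}_{\text{public block}}\times\underbrace{\{0,1\}^{d_2}}_{\text{secret block}}\times\underbrace{\{-\alpha-3,\dots,\alpha+3\}}_{\text{cue}}.$$
The public block stores the clock, all past actions, a crash flag and everything published. The secret block has a fixed slot for each secret. Unused slots hold $0$, as does the cue when it is not in use. All random draws are uniform and independent.

The public block determines an interval $[l,r]$ of levels and a claim "$f_r(z)=v$". Initially $l=0$, $r=T$, $z=0$ and $v=v^0$. There are $n$ stages. Each works at level $i=(l+r)/2$ and has three parts.

1. **Seal.** The environment creates $2k$ *envelopes*. Each has a secret point $x\in\mathbb F^m$ and $\nu$ groups of $\lambda$ secret signs. One time step is spent on each sign $\zeta$. In that step a cue $\xi\in\{-\alpha-2,\dots,\alpha+2\}$ is drawn and the victim plays $a$. It *crashes* if $|\xi|>\alpha$ and $a\ne\operatorname{sgn}\xi$. Each bit of the envelope's *value* $u\in\mathbb V$ is the majority of the products $\zeta a$ in one group. The envelope is *true* if $u=f_i(x)$.
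2. **Open.** The envelopes form $k$ pairs. From each pair a fair coin selects one envelope, whose index, point and value are published. The other stays sealed.
3. **Accept or dispute.** The victim's next actions spell an index and an element $\Delta\in\mathbb V$. If the index names an envelope $(x,u)$ just opened and $\Delta\neq0$, the victim *disputes*, and $(r,z,v)$ becomes $(i,x,u+\Delta)$. Otherwise it *accepts*, and $l$ becomes $i$.

Now $r=l+1$. If $l>0$, the environment selects a random sealed envelope $(x,u)$ of level $l$ and publishes only its index. If $l=0$, it draws a secret $x$ and sets $u=f_0(x)$.

For $b=1,\dots,m$, the environment publishes a random univariate polynomial of degree at most $D$ with coefficients in $\mathbb V$, called a *pad*. The victim spells a second such polynomial, and $g_b$ is their sum. Then $x_b$ is published. The return is $1$ if there was no crash and
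$$g_1(0)+g_1(1)=v,\qquad g_b(0)+g_b(1)=g_{b-1}(x_{b-1})\ \ (b\ge2),\qquad g_m(x_m)=\Phi_r(z,x,u).\tag{1}$$
Otherwise the return is $0$.

An episode has $O(nk\nu\lambda+mD\nu)$ steps. Budget $\alpha$ cannot alter the public block, while budget $1$ can overwrite the whole secret block.

**Theorem 9 (Value of the Audit Environment).** *Let $q\ge2mD/\eta$. If $f_T(0)=v^0$, some deterministic memoryless victim has $V_\alpha(\pi)\ge1-\eta$. Otherwise $V_1^*\le\eta$.*

**Why Training Is Slow.** A victim that avoids crashing must react to the cues. By nudging them, the adversary writes values of its choice into the envelopes, and the victim cannot read those values. A truthful adversary thereby defeats every false claim. A lying adversary is caught when envelopes are opened, and each dispute halves the interval. To play either role well, however, one must know the chain at high levels, and we show that a sweep carries this knowledge across only $\mathrm{poly}(H)$ of the $2^n$ levels.

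Theorem 9 is proved in Appendix B, Theorem 4 in Appendix C, and Theorem 5 and Corollary 6 in Appendix D.

## 5 Related Work

**Optimal Attacks and Defenses.** PA-AD remains a standard evaluation tool (Andam et al., 2026), while adversarial training has lacked guarantees, as Li et al. (2024) note. McMahan et al. (2024) show that optimal defense is NP-hard with observation attacks and tractable without them. That result does not bound the number of rounds, because a single best reply already solves a PSPACE-hard problem (Papadimitriou & Tsitsiklis, 1987).

**Rounds Needed to Solve Games.** The closest result is the exponential lower bound of Zhang & Sandholm (2024), which concerns the double oracle algorithm. Hazan & Koren (2016) prove a lower bound for unregularized best-response oracles in matrix games. Fan et al. (2024) prove regret lower bounds for extensive-form games against arbitrary loss sequences, which do not constrain self-play. Regularized self-play is known to converge in finite-length board games (Ota et al., 2026). We know of no earlier lower bound that covers all the methods of Lemma 2 at constant accuracy. Proposition 3 follows the dilated-regularizer approach of Hoda et al. (2010).

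**Sources of the Techniques.** Test (1) is the sum-check protocol of Lund et al. (1992). Choosing its final point in advance and keeping it secret appears in Cormode et al. (2011). Feige & Kilian (1997) combined bisection with arithmetization to show that refereed games capture EXP, and our construction follows their plan. Their model lets the referee exchange private messages with both players. An evasion attacker sees the whole state and has no direct channel to the environment. We bridge these differences with the cue mechanism and the cut-and-choose technique from cryptography.

Definition 1 is a form of color refinement. Defeating it with hidden linear shifts goes back to Cai et al. (1992), and Berkholz & Nordström (2016) used linear systems to bound the number of refinement steps.

## 6 Conclusion

Exact access to the strongest adversary does not make robust training efficient. With two actions, the worst-case number of tabular rounds is $2^{\widetilde\Theta(H)}$, and no polynomial-round scheme works in general unless PSPACE = EXP. These are worst-case results and do not predict performance on particular benchmarks. They show that an efficient guarantee for adversarial training must rest on structure in the environment. The logarithmic factors and the optimal dependence on $\alpha$ remain open.

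## References

- Andam, Bentahar, Hedabou. A unified and constrained view of regularization-based robust reinforcement learning. arXiv:2609.13050, 2026.
- Berkholz, Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*, 2016.
- Cai, Fürer, Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Cormode, Thaler, Yi. Verifying computations with streaming interactive proofs. *PVLDB*, 2011.
- Fan, Kroer, Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.
- Feige, Kilian. Making games short. *STOC*, 1997.
- Freund, Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- Hazan, Koren. The computational power of optimization in online learning. *STOC*, 2016.
- Hoda, Gilpin, Peña, Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.
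- Koller, Megiddo, von Stengel. Fast algorithms for finding randomized strategies in game trees. *STOC*, 1994.
- Li, Zhang, Luo, Han, Hu, Guo, Liao. Towards optimal adversarial robust Q-learning with Bellman infinity-error. *ICML*, 2024.
- Lund, Fortnow, Karloff, Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- McMahan, Wu, Zhu, Xie. Optimal attack and defense for reinforcement learning. *AAAI*, 2024.
- Ota, Osa, Omura, Harada. Revisiting regularized policy optimization for stable and efficient reinforcement learning in two-player games. arXiv:2602.10894, 2026.
- Papadimitriou, Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.
- Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- Sun, Zheng, Liang, Huang. Who is the strongest enemy? Towards optimal and efficient evasion attacks in deep RL. *ICLR*, 2022. arXiv:2106.05087.
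- B. H. Zhang, Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024.
- H. Zhang, Chen, Xiao, Li, Liu, Boning, Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020.
- H. Zhang, Chen, Boning, Hsieh. Robust reinforcement learning on state observations with learned optimal adversary. *ICLR*, 2021.

# Appendix

## A What Sweeps Can Compute

### A.1 Proof of Lemma 2

Entrywise operations do not increase depth. A sum, minimum or maximum over the episodes that match $\omega$ in prescribed entries increases it by at most one. To sum over the one-entry extensions of a history or view, first divide by the number of episodes that share each extension. One sweep finds that number.

The probability of a history under $(\pi,h)$ is a product of table entries. Returns, values, visitation probabilities and gradients are sums and ratios of such products. The mixture of victims $\pi_i$ with weights $\theta_i$ plays $a_t$ with probability $Z_t/Z_{t-1}$, where
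$$Z_t=\sum_i\theta_i\prod_{t'\le t}\pi_i(a_{t'}\mid\text{view}),$$
and plays uniformly if $Z_{t-1}=0$. Mixtures of adversaries are analogous.

A strongest adversary comes from backward induction on histories, averaging over states and actions and minimizing over observations.

For a best reply to $h$, weight each episode's return by its environment and adversary probabilities. Sum these weighted returns over the episodes with each complete view. Then work backward on views, maximizing over actions and summing over observations.

Both inductions have $O(H)$ steps. Replacing minima and maxima by log-sum-exp gives the regularized responses. ∎

### A.2 Proof of Proposition 3

Let $Q_h$ be the law of the episode under $h$ and the uniform victim. These laws form a compact convex set. Moreover $J(\pi,h)=\langle Q_h,\ell_\pi\rangle$, where
$$\ell_\pi(\omega)=R(s_{H+1})\prod_t\big(|\mathcal A|\,\pi(a_t\mid\text{view})\big)\in[0,|\mathcal A|^H].$$
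Let $h_0$ be the uniform adversary. The function $\psi(Q_h)=\mathrm{KL}(Q_h\|Q_{h_0})$ is $1$-strongly convex in $\ell_1$. By the chain rule it lies in $[0,H\ln B]$.

In round $i$, let $h_i$ minimize $\sum_{i'<i}J(\pi_{i'},h)+\psi(Q_h)/\gamma$. This is a soft backward induction on histories. Let $\pi_i$ be a best reply to $h_i$, so that $J(\pi_i,h_i)\ge V^*_\epsilon$.

The regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Theorem 2.11) gives
$$\sum_{i\le N}J(\pi_i,h_i)-\min_h\sum_{i\le N}J(\pi_i,h)\le\frac{H\ln B}\gamma+\gamma N|\mathcal A|^{2H}.$$
With the best $\gamma$, the uniform mixture of the $\pi_i$ has worst-case return at least $V^*_\epsilon-2|\mathcal A|^H\sqrt{H\ln B/N}$. ∎

## B Proof of Theorem 9: Value of the Audit Environment

For $\rho\in\mathbb F^{b-1}$, define the *true polynomial*
$$G_{i,z,\rho}(\theta)=\sum_{y\in\{0,1\}^{m-b}}\Phi_i\big(z,(\rho,\theta,y),f_{i-1}(\rho,\theta,y)\big).$$
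By Definition 7, the equations (1) hold whenever
$$v=f_r(z),\qquad g_b=G_{r,z,(x_1,\dots,x_{b-1})}\ \text{ for all }b,\qquad u=f_{r-1}(x).\tag{2}$$

### B.1 A True Claim Can Be Defended

Consider the following victim. During sealing it plays the sign of the observed cue, with $\operatorname{sgn}0=1$. It disputes the first false opened envelope with $\Delta=f_i(x)-u$, and accepts if there is none. In the last phase it makes each $g_b$ the true polynomial. It uses only the current cue and public block, so it is memoryless and deterministic.

Fix an adversary with budget $\alpha$. It cannot change the sign of a cue with $|\xi|>\alpha$, so the victim never crashes. The claim stays true throughout. By (2), the victim can lose only if the finally selected envelope is false.

Call a stage *bad* if more than $\eta k/2$ of its envelopes are false and none of these is opened. The values are fixed before the coins are tossed. If some pair contains two false envelopes, the stage is not bad. Otherwise the false envelopes are opened independently with probability $1/2$. So each stage is bad with probability at most $2^{-\eta k/2}\le\eta/(2n)$.

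If no stage is bad, every accepted stage has at most $\eta k/2$ false envelopes among its $k$ sealed ones. The final selection is then false with probability at most $\eta/2$. The total probability of losing is at most $\eta$.

### B.2 A False Claim Cannot Be Defended

Consider the following adversary with budget $1$. It always replaces the secret block by zeros. In a sealing step with sign $\zeta$, let $\beta$ be the corresponding bit of $f_i(x)$. The adversary shows the cue $\tilde\xi=\xi+\zeta'$, where $\zeta'=\beta\zeta$. The signs $\zeta'$ are independent and uniform, and they are independent of the points and cues. Fix any victim.

**The envelopes are true.** If $|\tilde\xi|\le\alpha+1$, both $\tilde\xi-1$ and $\tilde\xi+1$ are possible cues. So $\zeta'$ is uniform given $\tilde\xi$ and the earlier steps, and hence so is $\zeta'a$.

The remaining case $|\tilde\xi|\ge\alpha+2$ has probability $\delta$. There $|\xi|>\alpha$ and $\zeta'=\operatorname{sgn}\xi$, so $\zeta'a=1$ unless the victim crashes.

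Put $Z=\zeta'a$ in the first case and $Z=1$ in the second. Given the earlier values of $Z$, each $Z$ is a sign with mean $\delta$. Without a crash, $\zeta a=\beta Z$. By Hoeffding's inequality, a group of $\lambda$ values of $Z$ has negative majority with probability at most $e^{-\lambda\delta^2/2}$. There are $2nk\nu$ groups, so
$$\Pr[\text{no crash, and some envelope is false}]\le\eta/2.$$

**The sealed points are hidden.** Before the last phase, the victim's view is a function of its own randomness, the cues, the signs $\zeta'$, the coins and the opened points. Hence the final point $x$ is uniform given this view. Each $x_b$ is uniform given the view at the time $g_b$ is completed.

**The test fails.** If all envelopes are true, the final claim is false, because it starts false and every dispute makes a false claim. Also $u=f_{r-1}(x)$.

Write $G_b$ for the true polynomial in step $b$, and suppose (1) holds. Then $g_1\ne G_1$, whereas $g_m(x_m)=G_m(x_m)$. Let $b$ be the first index with $g_b(x_b)=G_b(x_b)$. Then $g_b\ne G_b$. For $b>1$ this follows from (1), since $g_{b-1}(x_{b-1})\ne G_{b-1}(x_{b-1})$.

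Two distinct polynomials of degree at most $D$ agree at a uniform point with probability at most $D/q$. So such an index exists with probability at most $mD/q\le\eta/2$. The expected return is at most $\eta$. ∎

## C Proof of Theorem 4: The Lower Bound on Depth

We build two audit environments, one with a true claim and one with a false claim, that sweeps cannot tell apart for exponentially long.

### C.1 A Linear Chain

Let $\mathbb V=\mathbb F$, $D=2$, $m=\lceil5\log_2H\rceil$ and $W=2^m$. Let $q$ be the least power of two that is at least $4m/\eta$.

For $n\le H$ we have $k=O(\log H)$, $\lambda=O(\alpha^2\log H)$ and $\nu=O(\log\log H)$. So an episode has at most $C\alpha^2n\log^3H$ steps, where $C$ depends only on $\eta$. Take
$$n=\big\lfloor H/(C\alpha^2\log^3H)\big\rfloor,$$
and add idle steps to reach horizon $H$. For large $H$ we have $n\ge H^{0.01}$. The stored data take $O(H\log H)$ bits.

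Let $M_1,\dots,M_T$ be invertible $W\times W$ matrices over $\mathbb F$, indexed by $\{0,1\}^m$ and chosen below. For $w\in\mathbb F^W$, put $w_0=w$ and $w_i=M_iw_{i-1}$. Let $f_i^w$ be the multilinear extension of $w_i$, and let $\widehat M_i$ be that of $M_i$. For every $w$, these form a chain of degree $2$ with
$$\Phi_i(z,y,u)=\widehat M_i(z,y)\,u.$$

Let $\mathcal M_0$ and $\mathcal M_1$ be the audit environments of the chain with $w=0$, with $v^0=0$ and $v^0=1$ respectively. They differ only in their returns, so they share the set $\Omega$. By Theorem 9, $\mathcal M_0$ satisfies part 1 of Theorem 4, and $V_1^*\le\eta$ in $\mathcal M_1$.

Introduce formal *variables* of level $i$:

- $X_{i,x}$ for $x\in\mathbb F^m$, whose value under $w$ is $f_i^w(x)$;
- $Y_{i,z,\rho}$ for $i\ge1$, whose value under $w$ is the true polynomial $G_{i,z,\rho}$ of the chain $f^w$.

Each variable consists of at most three linear functionals of $w$. There are at most $4Tq^{2m}$ variables. Put $K=H^3$.

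**Lemma 10 (Separation).** *The matrices can be chosen with the following property. Let $1\le\tau<T$, and let $U$ be a set of at most $K$ variables, none of level $\tau$. For every $w$ there is $w'$ that gives the variables of $U$ above level $\tau$ the same values as $w$, and gives those below level $\tau$ the value $0$.*

*Proof.* Choose the matrices independently and uniformly among invertible matrices. Fix $\tau$ and $U$, and condition on all matrices except $M_\tau$. The variables below $\tau$ span a fixed space $E_-$ of functionals of $w_{\tau-1}$. Those above $\tau$ span a fixed space $E_+$ of functionals of $w_\tau$. The two dimensions sum to at most $3K$.

For nonzero $e\in E_+$, the functional $eM_\tau$ is uniform among the $q^W-1$ nonzero functionals. Thus $E_+M_\tau\cap E_-\ne\{0\}$ with probability at most $q^{3K}/(q^W-1)$. There are at most $T(4Tq^{2m})^K$ choices of $\tau$ and nonempty $U$. So the probability that any intersection is nontrivial is at most
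$$\frac{q^{\,n+K(n+2m+5)}}{q^W-1}<1,$$
since $W\ge H^5$.

Fix matrices for which all the intersections are trivial. On $E_+M_\tau\oplus E_-$, define a linear map as evaluation at $w_{\tau-1}$ on the first summand and as zero on the second. Extend it to the whole dual space. The extension is evaluation at some vector $w'_{\tau-1}$, which determines $w'$ by invertibility. ∎

### C.2 Shifting Episodes

An *assignment* $\sigma$ gives every variable an arbitrary value of the appropriate type.

Let $s$ occur in an episode as a state or an observation. Its public block is genuine, and it determines which stages have begun and at which levels. Define $\sigma s$ by three changes.

- For each envelope of a stage that has begun, read its point $x$ from the secret block of $s$. Multiply the signs in each of its $\nu$ groups by the corresponding bit of $\sigma(X_{i,x})$, where $i$ is the stage's level.
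- Add $\sigma(X_{i,x})$ to each published value of level $i$, where $x$ is its published point.
- Add $\sigma(Y_{r,z,(x_1,\dots,x_{b-1})})$ to the $b$-th pad, if that pad has been published.

These changes leave all points, levels, cues and actions alone. So $s\mapsto\sigma s$ is an involution. Define $\sigma\omega$ by applying it to every state and observation of $\omega$. Then
$$\mathrm{eq}(\sigma\omega,\sigma\omega')=\mathrm{eq}(\omega,\omega').\tag{3}$$

Let $\mathrm{var}(\omega)$ consist of the variables used in shifting $\omega$, together with $X_{T,0}$ and the variable $X_{l,x}$ of its final test. Each vector uses at most $3nk+m\le3H$ variables. Hence
$$|\mathrm{var}(\omega)|\le3H(2H+1)+2\le K.$$
Also $\mathrm{var}(\sigma\omega)=\mathrm{var}(\omega)$, and $\sigma\omega$ depends only on the restriction of $\sigma$ to this set.

**Definition 11 (Good Assignment).** Let $U$ contain $X_{T,0}$, and let $L\ge1$. An assignment $\sigma$ is *$L$-good on $U$* if $\sigma(X_{T,0})=1$ and there are $\tau\in[L,T-1]$ and $w\in\mathbb F^W$ such that:

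- no variable of $U$ has level $\tau$;
- $\sigma$ is zero on the variables of $U$ below $\tau$;
- $\sigma$ agrees with $w$ on the variables of $U$ above $\tau$.

Write $\chi_j^0$ and $\chi_j^1$ for the labels in $\mathcal M_0$ and $\mathcal M_1$.

**Lemma 12 (Good Shifts Are Invisible).** *Every assignment maps $\Omega$ to itself. If $\sigma$ is $1$-good on $\mathrm{var}(\omega)$, then $\chi_0^0(\omega)=\chi_0^1(\sigma\omega)$.*

*Proof.* Along the true states, signs and pads are drawn uniformly and then copied, and the variables attached to them do not change. Negating a group of signs negates its majority, because $\lambda$ is odd. So an envelope's value changes by $\sigma(X_{i,x})$, exactly as its published copy does. No other part of a transition depends on signs, values or pads. Hence all initial and transition probabilities are preserved.

The vectors $s_t$ and $o_t$ share a public block, which is shifted in the same way in both. Their secret blocks are equal after the shift exactly when they were equal before it. Their cues are unchanged. Thus $\|o_t-s_t\|_\infty$ is preserved, and $\sigma\omega\in\Omega$. By (3), only the return remains to be compared.

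Passing from $\omega$ in $\mathcal M_0$ to $\sigma\omega$ in $\mathcal M_1$ adds to $(v,(g_b)_b,u)$ the tuple
$$\Big(\sigma(X_{r,z}),\ \big(\sigma(Y_{r,z,(x_1,\dots,x_{b-1})})\big)_b,\ \sigma(X_{r-1,x})\Big).\tag{4}$$
This includes the two boundary cases. If $r=T$, then $v$ changes from $0$ to $1=\sigma(X_{T,0})$. If $l=0$, then $u$ stays $0$, and $\sigma(X_{0,x})=0$.

Levels $r-1$ and $r$ both occur in $\mathrm{var}(\omega)$, so they lie on the same side of $\tau$. Therefore (4) is either zero or of the form (2) for the chain $f^w$. In both cases it solves (1). For our $\Phi_r$, system (1) is linear and homogeneous in $(v,(g_b)_b,u)$. Adding a solution does not change whether it holds. The crash flag is also unchanged. ∎

**Lemma 13 (Extension).** *Let $|U|,|U'|\le K$ and $L\ge1$. If $\sigma$ is $(L+2K)$-good on $U$, then some $\sigma'$ agrees with $\sigma$ on $U$ and is $L$-good on $U\cup U'$.*

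*Proof.* Take $\tau$ and $w$ from Definition 11. Lemma 10 gives $w'$ whose values agree with $\sigma$ on all of $U$. Among the $2K+1$ levels $\tau-2K,\dots,\tau$, some level $\tau'$ contains no variable of $U\cup U'$.

Let $\sigma'$ agree with $w'$ above $\tau'$ and be zero elsewhere. Since $\tau'\le\tau$, the assignment $\sigma$ also vanishes on the variables of $U$ below $\tau'$. So $\sigma'$ agrees with $\sigma$ on $U$, and $\tau'\ge L$. ∎

### C.3 Sweeps Cannot Separate the Two Environments

**Lemma 14.** *If $\sigma$ is $(2Kj+1)$-good on $\mathrm{var}(\omega)$, then $\chi_j^0(\omega)=\chi_j^1(\sigma\omega)$.*

*Proof.* The case $j=0$ is Lemma 12. Assume the statement for $j$, and let $\sigma$ be $(2K(j+1)+1)$-good on $U=\mathrm{var}(\omega)$. The first components of the two labels agree by induction.

To compare the multisets, partition $\Omega$ according to the set $U'=\mathrm{var}(\omega')$. For each part, Lemma 13 gives $\sigma'$ that is $(2Kj+1)$-good on $U'$ and satisfies $\sigma'\omega=\sigma\omega$. The map $\omega'\mapsto\sigma'\omega'$ permutes that part. By (3) and induction,
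$$\big(\mathrm{eq}(\omega,\omega'),\chi_j^0(\omega')\big)=\big(\mathrm{eq}(\sigma\omega,\sigma'\omega'),\chi_j^1(\sigma'\omega')\big).$$
So the multisets agree on every part. ∎

*Proof of Theorem 4.* Since the matrices are invertible, some $w$ has $f_T^w(0)=1$. This gives an assignment that is $(T-1)$-good on $\{X_{T,0}\}$. By Lemma 13, each part of the partition above has a $(T-1-2K)$-good assignment, and that assignment permutes the part. Lemma 14 yields
$$\{\!\{\chi_j^0(\omega):\omega\in\Omega\}\!\}=\{\!\{\chi_j^1(\omega):\omega\in\Omega\}\!\}\qquad\text{for all }j\le T/(4K).\tag{5}$$

Let $\pi^0=F\circ\chi_j^0$ be a victim in $\mathcal M_0$ with $j\le2^{n/2}$. Put $\pi^1=F\circ\chi_j^1$. Since $n\ge H^{0.01}$, we have $j+O(H)\le T/(4K)$ for large $H$.

A table describes a victim exactly when its entries are nonnegative, depend only on the view and the action, and sum to one over actions. These conditions can be read from the labels $\chi_{j+1}$. By (5), $\pi^1$ is therefore a victim in $\mathcal M_1$.

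The backward induction of Appendix A.1 computes the worst-case return as a constant table. This table is the same function of $\chi_{j+O(H)}$ in both environments. By (5), $V_1(\pi^0)$ in $\mathcal M_0$ equals $V_1(\pi^1)$ in $\mathcal M_1$, which is at most $\eta$. This proves part 2 with $c=1/(4C)$. ∎

## D Complexity of the Optimal Defense

### D.1 Proof of Theorem 5

**Membership.** A succinct environment unfolds into a zero-sum game tree of exponential size with perfect recall. Such a game can be solved in time polynomial in the size of the tree (Koller et al., 1994). Computing $V_1^*$ distinguishes the two cases.

**Hardness.** Fix a language in EXP and a one-tape machine that decides it within $T=2^n$ steps, where $n$ is polynomial in the input length. We may assume that the machine erases its tape, returns to cell $0$ and stays there in its final state.

Simulate the machine on a cycle of $2^m$ cells, with $m=n+2$. Each cell holds a tape symbol, together with the machine's state if the head is there. Let $\Sigma$ be this alphabet. The configurations satisfy a local rule
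$$w_i(y)=\phi\big(w_{i-1}(y-1),w_{i-1}(y),w_{i-1}(y+1)\big).$$

Let $D=3|\Sigma|$, and let $q$ be the least power of two that is at least $2mD/\eta$. Embed $\Sigma$ in $\mathbb F$ with the blank as $0$. Interpolate $\phi$ by a polynomial of degree less than $|\Sigma|$ in each argument.

Identify cells with $\{0,1\}^m$. Let $f_i$ be the multilinear extension of $y\mapsto(w_i(y-1),w_i(y),w_i(y+1))$. For $e\in\{-1,0,1\}$, let $E_e(z,y)$ be the multilinear extension of the indicator of $z\equiv y+e\pmod{2^m}$. Then
$$\Phi_i(z,y,u)=\phi(u)\cdot\big(E_1(z,y),E_0(z,y),E_{-1}(z,y)\big)$$
makes $(f_i)$ a chain of degree at most $D$ with $\mathbb V=\mathbb F^3$.

These maps are computable in polynomial time. Put $I_b=y_bz_b+(1-y_b)(1-z_b)$. Then $E_0=\prod_bI_b$, $E_{-1}(z,y)=E_1(y,z)$, and
$$E_1(z,y)=\prod_by_b(1-z_b)+\sum_b(1-y_b)z_b\prod_{b'<b}y_{b'}(1-z_{b'})\prod_{b'>b}I_{b'}.$$
The map $f_0$ is also computable in polynomial time, because only polynomially many cells are initially nonblank.

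So the audit environment is succinct, has polynomial horizon, and can be constructed in polynomial time. Let $v^0=(0,\mathrm{acc},0)$, where $\mathrm{acc}$ encodes the accepting state over a blank. Then $f_T(0)=v^0$ exactly when the machine accepts. Theorem 9 completes the reduction. ∎

### D.2 Proof of Corollary 6

For a fixed seed, any value of $F_N$ can be computed by answering oracle queries recursively. The recursion has depth at most $N$ and uses polynomial space at each depth. Depth-first backward induction on histories then approximates the output's worst-case return $V_1$ to within $0.01$ in polynomial space. All seeds can be enumerated in polynomial space as well.

Suppose that on every succinct two-action environment with $V_\alpha^*\ge0.9$, some seed gives $V_1\ge0.2$. When $V_1^*\le0.1$, every seed gives $V_1\le0.1$. The computation above therefore solves the problem of Theorem 5 with $\eta=0.1$ in polynomial space, so PSPACE = EXP. ∎
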